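# A Direct Proof of the Error Guarantee for Poisson Denoising with Sparse Dictionary Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soni and Haupt bounded the mean-square error of a sparsity-penalized maximum likelihood estimate of a matrix of Poisson rates, with no lower bound on the rates. We give a short, self-contained proof of their theorem. Rounding the true rates upward lowers the likelihood by at most a constant factor, whatever the data, and this bounds the probability of selecting each candidate directly. No oracle inequality, Kullback-Leibler divergence, or coding argument is needed. The proof covers the whole stated range of the regularization parameter and also yields an exponential tail bound.**

## I. Introduction

Photon counts in low-light imaging, astronomy, and nuclear medicine are usually modeled as independent Poisson variables, and recovering their means is called *Poisson denoising*. Arrange the counts in an $m\times n$ matrix $\mathbf Y$ and their unknown means in a matrix $\mathbf X^*$. For a non-negative rate matrix $\mathbf X$, the likelihood is

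$$P_{\mathbf X}(\mathbf Y)=\prod_{i,j}\mathrm{Poi}(Y_{i,j}|X_{i,j}),\qquad \mathrm{Poi}(y|x)=\frac{x^ye^{-x}}{y!},\tag{1}$$

with $0^0=1$.

### A. Dictionary Structure in Poisson Denoising

Patch-based denoisers [1], [2] exploit structure shared among the columns of the rate matrix. Motivated by them, Soni and Haupt [3] studied the model $\mathbf X^*=\mathbf D^*\mathbf A^*$ with $\mathbf A^*$ sparse. Their main theorem says that the per-entry error of a penalized maximum likelihood estimate is at most of order "degrees of freedom over observations," times the maximum rate and a logarithm.

Their proof imports the Li-Barron oracle inequality [4], [5]. It builds a uniquely decodable code to verify the Kraft-McMillan hypothesis of that inequality. It then converts one side to squared error using a lemma from [6], and bounds the Kullback-Leibler (KL) divergence on the other side at a quantized overestimate of $\mathbf X^*$.

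### B. Our Approach

We keep the overestimate from [3] and use it differently. Since $e^x\,\mathrm{Poi}(y|x)=x^y/y!$ is nondecreasing in $x$,

$$0\le \mathbf X\le\mathbf Z\quad\Longrightarrow\quad P_{\mathbf X}(\mathbf Y)\le e^{\|\mathbf Z-\mathbf X\|_1}P_{\mathbf Z}(\mathbf Y)\ \text{ for every }\mathbf Y.\tag{2}$$

The KL bound in [3] retains only an averaged form of (2), and the oracle inequality is there to turn that average into a risk bound. With the pointwise form this passage is unnecessary. Any selected candidate must nearly match the likelihood of $\mathbf X^*$ itself, so one Chernoff bound controls its probability. These bounds are then summed by the binomial theorem.

### C. Related Efforts

The individual tools are classical. Fractional moments of likelihood ratios go back to Chernoff [7], and summing them over a countable model underlies [4], [5], [8], [9]. Zhang [9] matches the exponent to the regularization parameter, as we do. Brinda and Klusowski [10] keep a sum of exponentiated penalties in place of a Kraft condition. Pointwise domination of densities is the idea behind upper bracketing [9], [11]. Our scalar inequality is the two-point case of an inequality of Cartwright and Field [12], and with exponent $1/2$ it gives the lemma of [6]. We prove everything we use.

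Later work extended the method of [3] to missing data, assuming a positive minimum rate [13]. McRae and Davenport [14] need no minimum rate, but they treat low-rank models and different estimators.

### D. Organization and Notation

Section II states the results and Section III proves them. Section IV comments on the constants, and Section V concludes.

Inequalities between matrices are entrywise. We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_1$ for the sum of absolute entries, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $N=\max(m,n)\ge3$, and probabilities and expectations refer to $\mathbf Y\sim P_{\mathbf X^*}$.

## II. Main Results

We first recall the estimator of [3]. Fix $\mathrm A_{\max},\mathrm X_{\max}>0$, a parameter $\lambda'\ge1$, a positive integer $p\le N$, and an integer

$$q\ge\max\left\{4,\ 3+\log_2\frac{18\mathrm A_{\max}}{\lambda'\ln2},\ 1+\log_2\frac{36\mathrm A_{\max}}{\mathrm X_{\max}}\right\}.\tag{3}$$

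Besides $q\ge4$, we use only the following consequences of (3):

$$6\mathrm A_{\max}\le 3^{q-3}\lambda',\qquad 12\mathrm A_{\max}\le3^{q-1}\mathrm X_{\max}.\tag{4}$$

Put $r=p+1$ and $L=N^q+1$. Let $\mathcal D$ consist of the $m\times r$ matrices with entries among $L$ equally spaced levels from $-1$ to $1$. Let $\mathcal A$ consist of the $r\times n$ matrices whose entries are zero or among $L$ equally spaced levels from $-\mathrm A_{\max}$ to $\mathrm A_{\max}$. Call $(\mathbf D,\mathbf A)\in\mathcal D\times\mathcal A$ *feasible* if all entries of $\mathbf{DA}$ lie in $[0,\mathrm X_{\max}]$. (That zero is a permitted coefficient is implicit in [3] and explicit in [13]. Products with a negative entry have no Poisson likelihood and so cannot be selected.)

The estimate is $\widehat{\mathbf X}=\widehat{\mathbf D}\widehat{\mathbf A}$, where

$$(\widehat{\mathbf D},\widehat{\mathbf A})\in\arg\min_{(\mathbf D,\mathbf A)\text{ feasible}}\big\{-\ln P_{\mathbf{DA}}(\mathbf Y)+\lambda\|\mathbf A\|_0\big\},\qquad\lambda=\lambda'(q+2)\ln N,\tag{5}$$

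with ties broken arbitrarily. In [3], where code lengths are counted in bits, $\ln N$ appears as $\log_2N\cdot\ln2$.

**Theorem II.1.** *Let $\mathbf X^*=\mathbf D^*\mathbf A^*$ have entries in $[0,\mathrm X_{\max}/2]$, where $\mathbf D^*\in[-1,1]^{m\times p}$ and $\mathbf A^*\in[-\mathrm A_{\max},\mathrm A_{\max}]^{p\times n}$. Set*

$$d=m(p+1)+\|\mathbf A^*\|_0+n,\qquad\theta=\frac{q+1}{\lambda'(q+2)}.$$

*Then the estimate* (5) *satisfies*

$$\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\frac{2\mathrm X_{\max}\,\lambda\,(d+1)}{1-\theta}.\tag{6}$$

*In particular, since $1/(1-\theta)\le q+2$,*

$$\frac{\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}{mn}\preceq\lambda'\,\mathrm X_{\max}\left(\frac{m(p+1)}{mn}+\frac{\|\mathbf A^*\|_0+n}{mn}\right)\ln\max(m,n),$$

*where $\preceq$ hides a factor depending only on $q$.*

The last display is Theorem II.1 of [3], whose hidden factor also depends on $q$. For $\lambda'\ge2$, the right side of (6) is at most $4\mathrm X_{\max}\lambda(d+1)$. The same argument handles the low-rank model.

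**Corollary II.1.** *Let $\mathbf X^*$ be as above, and let $\widehat{\mathbf X}$ come from maximizing the unpenalized likelihood over feasible pairs. Then*

$$\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\mathrm X_{\max}\big[4\lambda'+8(q+1)(p+1)(m+n)\ln N\big].$$

## III. Proofs of Main Results

Write $k=\|\mathbf A^*\|_0+n$. We begin with a deterministic fact. The extra constant column in its proof is the device of [3].

**Lemma III.1.** *There is a feasible pair with at most $k$ nonzero coefficients whose product $\mathbf Z$ satisfies $P_{\mathbf X^*}(\mathbf Y)\le e^{\lambda'}P_{\mathbf Z}(\mathbf Y)$ for every $\mathbf Y$.*

*Proof:* Let $h=2\mathrm A_{\max}/N^q$ be the spacing of the coefficient levels. Round each entry of $\mathbf D^*$ and $\mathbf A^*$ to a nearest permitted value, obtaining $\mathbf D_0$ and $\mathbf A_0$. The errors are at most $N^{-q}$ and $h/2$ respectively, and zeros of $\mathbf A^*$ stay zero. Hence every entry of

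$$\mathbf D_0\mathbf A_0-\mathbf X^*=\mathbf D_0(\mathbf A_0-\mathbf A^*)+(\mathbf D_0-\mathbf D^*)\mathbf A^*$$

has magnitude at most $ph$. Since $(p+1)h\le\mathrm A_{\max}$, some level $\alpha$ lies in $[ph,(p+1)h]$. Append a column of ones to $\mathbf D_0$ and a row of $\alpha$'s to $\mathbf A_0$. By (4) and $N\ge3$, the new product $\mathbf Z$ satisfies

$$0\le Z_{i,j}-X^*_{i,j}\le(2p+1)h\le\frac{6\mathrm A_{\max}}{N^{q-1}}\le\min\left\{\frac{\mathrm X_{\max}}2,\frac{\lambda'}{mn}\right\}.$$

So the pair is feasible and $\|\mathbf Z-\mathbf X^*\|_1\le\lambda'$. Now apply (2). ∎

### A. Proof of Theorem II.1

The minimizer in (5) does at least as well as the pair in Lemma III.1, and $\lambda'\le\lambda$. Therefore, for every $\mathbf Y$,

$$P_{\mathbf X^*}(\mathbf Y)\le e^{\lambda(k+1-\|\widehat{\mathbf A}\|_0)}P_{\widehat{\mathbf X}}(\mathbf Y).\tag{7}$$

Let $c=\theta(1-\theta)/(2\mathrm X_{\max})$, and fix a feasible pair $(\mathbf D,\mathbf A)$. Sum $P_{\mathbf X^*}=P_{\mathbf X^*}^{1-\theta}P_{\mathbf X^*}^{\theta}$ over those $\mathbf Y$ for which this pair is selected, and apply (7) to the second factor:

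$$\begin{aligned}\Pr\{(\widehat{\mathbf D},\widehat{\mathbf A})=(\mathbf D,\mathbf A)\}&\le e^{\theta\lambda(k+1-\|\mathbf A\|_0)}\sum_{\mathbf Y}P_{\mathbf X^*}(\mathbf Y)^{1-\theta}P_{\mathbf{DA}}(\mathbf Y)^{\theta}\\&\le e^{\theta\lambda(k+1-\|\mathbf A\|_0)}\,e^{-c\|\mathbf{DA}-\mathbf X^*\|_F^2}.\end{aligned}\tag{8}$$

The second line holds because the sum factors over the entries, and Lemma III.2 below bounds each factor.

Move the last exponential to the left and sum over pairs. Each entry of $\mathbf A$ is either zero or one of at most $L$ other values, so

$$\mathbb E\,e^{c\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}\le e^{\theta\lambda(k+1)}\,L^{mr}\big(1+Le^{-\theta\lambda}\big)^{nr}.\tag{9}$$

By the choice of $\theta$, we have $e^{\theta\lambda}=N^{q+1}$. The number $s=L/N^q\le82/81$ satisfies $se^s<3\le N$, so

$$L^{mr}(1+s/N)^{nr}\le(Le^{s})^{mr}\le N^{(q+1)mr}=e^{\theta\lambda mr}.$$

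Thus

$$\mathbb E\,e^{c\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}\le e^{\theta\lambda(d+1)}.\tag{10}$$

Jensen's inequality gives $c\,\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\theta\lambda(d+1)$, which is (6). ∎

### B. Proof of Corollary II.1

Here Lemma III.1 gives $P_{\mathbf X^*}(\mathbf Y)\le e^{\lambda'}P_{\widehat{\mathbf X}}(\mathbf Y)$. Use this in place of (7), with $\theta=1/2$ and $c=1/(8\mathrm X_{\max})$. There are at most $(L+1)^{(m+n)r}$ pairs, so

$$\mathbb E\,e^{c\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}\le e^{\lambda'/2}N^{(q+1)(m+n)r}.$$

Jensen's inequality finishes the proof. ∎

### C. A Useful Lemma

**Lemma III.2.** *For $u,v\in[0,\mathrm X_{\max}]$, $\theta\in(0,1)$, and $c=\theta(1-\theta)/(2\mathrm X_{\max})$,*

$$\sum_{y\ge0}\mathrm{Poi}(y|u)^{1-\theta}\mathrm{Poi}(y|v)^{\theta}=e^{u^{1-\theta}v^\theta-(1-\theta)u-\theta v}\le e^{-c(u-v)^2}.$$

*Proof:* The equality is the exponential series. The inequality is trivial for $u=v$ and symmetric under $(u,v,\theta)\mapsto(v,u,1-\theta)$, so assume $v<u$. The function $f(t)=u^{1-\theta}t^\theta$ is continuous on $[0,u]$, with $f(u)=u$, $f'(u)=\theta$, and $f''(t)\le-\theta(1-\theta)/u\le-2c$ on $(0,u]$. Taylor's theorem gives $f(v)\le u+\theta(v-u)-c(u-v)^2$. ∎

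## IV. Discussion

The proofs above are complete. We add three remarks that they do not depend on.

*Tail bounds.* By (10) and Markov's inequality, for every $t>0$, with probability at least $1-e^{-t}$,

$$\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\frac{2\mathrm X_{\max}}{1-\theta}\Big(\lambda(d+1)+\frac t\theta\Big).$$

*Values of $\lambda'$ near one.* The Li-Barron inequality is proved for $\lambda'\ge2$, and its extension to $\lambda'>1$ carries a factor $1/(\lambda'-1)$ [9, Thm. 4.1]. Lemma III.1 of [3] is stated for all $\lambda'>1$ without this factor, and in that generality it fails (compare [9, Sec. 4.4]).

To see this, take $m=1$, all rates equal to $u=\ln(2n)$, and $\mathrm X_{\max}=2u$. Let the candidates be $\mathbf X^*$, with code length $1$, and the $n$ vectors obtained by zeroing one entry, each with code length $1+\log_2n$. Choose $\lambda'>1$ with $n^{\lambda'}<2n$. A wrong candidate then wins whenever some count is zero, which has probability at least $1-e^{-1/2}>1/3$. The risk exceeds $u^2/3$, while that lemma would bound it by $8u\lambda'\ln2$. This is a contradiction for large $n$. The theorem of [3] is nevertheless true as stated, because its penalty contains $q+2$ where (9) needs only $q+1$.

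*Dependence on $q$.* The hidden factor in Theorem II.1 is $O(q)$ when $\lambda'$ is bounded away from one, and $O(q^2)$ in general. A second use of (2) makes it $O(q)$ throughout. This needs only $q\ge4$, (4), and $\lambda\ge\frac23\lambda'(q+2)\ln N$, so it also covers the reading of [3] in which every logarithm is natural.

Cut each of the two quantization ranges into $K=3^{q-3}N$ equal intervals. Group the feasible pairs into cells according to the support of $\mathbf A$ and the intervals containing the entries of $\mathbf D$ and the nonzero entries of $\mathbf A$. Let $\widehat{\mathbf U}$ be the entrywise maximum of $\mathbf{DA}$ over the selected cell. Within a cell, each entry of $\mathbf{DA}$ varies by at most $4r\mathrm A_{\max}/K\le\lambda'r/N$, so $\|\widehat{\mathbf U}-\widehat{\mathbf X}\|_1\le\lambda d$.

By (2), inequality (7) holds for $\widehat{\mathbf U}$ with an extra factor $e^{\lambda d}$. Repeating (8) and (9) over cells, with $\theta=3/4$ and $c=3/(32\mathrm X_{\max})$, gives

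$$\mathbb E\,e^{c\|\widehat{\mathbf U}-\mathbf X^*\|_F^2}\le e^{2\lambda d}K^{mr}\big(1+KN^{-(q+2)/2}\big)^{nr}\le e^{2\lambda d}(1+K)^{9mr}\le e^{16\lambda d}.$$

The middle step uses $KN^{-(q+2)/2}\le1/N$ if $N\ge9$, and $n\le8$ otherwise. The last step uses $1+K\le N^q\le e^{3\lambda/2}$. Finally,

$$\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le\|\widehat{\mathbf U}-\mathbf X^*\|_F^2+2\mathrm X_{\max}\|\widehat{\mathbf U}-\widehat{\mathbf X}\|_1,$$

so Jensen's inequality yields $\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le173\,\mathrm X_{\max}\lambda d$.

## V. Conclusions

The Soni-Haupt guarantee follows from rounding the true rates upward, bounding the probability of each candidate, and summing. Comparing likelihoods pointwise removes the need for the oracle inequality, the KL estimate, and the code construction. It also strengthens the conclusion from a bound on the mean of the squared error to a bound on its exponential moment.
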